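# Nearly Sharp Generalization Bounds for Neural Random Utility Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** RUMnets, introduced by Aouad and Désir, are mixtures of logit models whose utilities are computed by neural networks. With assortments of size $\kappa$, utilities bounded by $M$, and $T$ observations, the known bound on their generalization error is $\sqrt{\kappa^3e^{4M}/T}$ times a measure of network complexity. Up to factors polynomial in $M$ and $\log\kappa$, we replace $\kappa^3e^{4M}$ by $\min\{K,\kappa e^{2M},e^{4M}\}$, where $K$ is the number of samples of each unobserved attribute. This factor falls to $\min\{K,\kappa,e^{2M}\}$ for maximum likelihood in a well-specified model. The same rate holds for arbitrary data once a single extra scalar is fitted, which gives a sample complexity that is polynomial in all parameters and bounded in $K$. We prove lower bounds with the same factors. We also show that, without the extra scalar, misspecified maximum likelihood can require a sample size exponential in $M$.

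## 1. Introduction

Firms use choice models to predict how demand shifts when an assortment changes. Such a model must capture nonlinear effects of product and customer attributes, as well as differences between customers that the data do not record. The RUMnet architecture of Aouad and Désir (2022) does both within the framework of random utility maximization. It averages $K^2$ logit models whose utilities are generated by $2K+1$ neural networks.

The main statistical guarantee for this architecture, their Proposition 2, bounds the difference between the out-of-sample and in-sample log-likelihoods. The bound does not grow with $K$, but the sample size it prescribes is proportional to $\kappa^3e^{4M}$. For $\kappa=39$, as in their hotel data, and utilities in $[-5,5]$, this factor exceeds $10^{13}$. How much of it is necessary? Can a different estimator avoid the exponential term?

**Preview of our results.** We answer both questions. Up to factors polynomial in $M$ and $\log\kappa$, our bounds have the form $C\sqrt{h/T}$, where $C$ measures the complexity of a single utility function.

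| Setting | Factor $h$ | Upper bound | Lower bound |
|---|---|---|---|
| Aouad and Désir (2022) | $\kappa^3e^{4M}$ | | |
| All RUMnets, arbitrary data | $\min\{K,\kappa e^{2M},e^{4M}\}$ | Prop. 1 | Props. 3(a), 4 |
| RUMnets with a fitted tremble, arbitrary data | $\min\{K,\kappa,e^{2M}\}$ | Prop. 2(a) | Prop. 3(b) |
| Maximum likelihood, well-specified data | $\min\{K,\kappa,e^{2M}\}$ | Prop. 2(b) | Prop. 3(b) |

A *tremble* is a probability of choosing uniformly at random (Harless and Camerer 1994). The upper bounds rest on a data-dependent inequality: overfitting is controlled by the average reciprocal likelihood of the training observations. They carry no logarithmic factor in $T$.

**Directly related literature.** Wang et al. (2021) apply statistical learning theory to neural choice models, and Aouad and Désir (2022) treat latent heterogeneity. We know of no later improvement of the RUMnet bound. Its proof removes the logarithm by contraction and then passes to the extreme points of a convex hull, as Rakhlin et al. (2005) do for mixture densities; see also Li and Barron (1999). If $V$ is the ratio of the largest to the smallest likelihood, this argument costs a factor $V$. The oracle inequalities of Dalalyan and Sebbar (2017) for finite dictionaries have constants of order $V^3$ or larger. We obtain $\sqrt V$, up to logarithms, and show that this order is optimal.

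Compton et al. (2026) dispense with ratio bounds for finite dictionaries, at a rate linear in the dictionary size. Bilodeau et al. (2021) relate well-specified minimax rates to empirical entropy. Neither paper gives the dependence on $K$, $\kappa$ and $M$ studied here.

The $\sqrt K$ part of Proposition 1 is closest to the vector contraction inequality of Foster and Rakhlin (2019), whose method gives such a bound with additional powers of $\log T$. Our main new step is to expand the log-loss in a series whose terms are averages over independent draws of mixture components. The tools borrowed for the proofs are credited where they are used.

## 2. The RUMnet Model

### 2.1. Architecture

Products and customers have attributes $x\in\mathcal X\subseteq[-1,1]^{d_x}$ and $z\in\mathcal Z\subseteq[-1,1]^{d_z}$. A RUMnet $N$ consists of a scalar network $N_U$, networks $N_{\epsilon_1},\dots,N_{\epsilon_K}$ with $d_\epsilon$ outputs, and networks $N_{\nu_1},\dots,N_{\nu_K}$ with $d_\nu$ outputs. It defines the utilities
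$$u_{k_1k_2}(x,z)=N_U\big(x,N_{\epsilon_{k_1}}(x),z,N_{\nu_{k_2}}(z)\big),\qquad k_1,k_2\in[K].$$
Each network has $\ell$ layers of weights, at most $w$ ReLUs per hidden layer, linear outputs, and no biases. The incoming weights of each unit have $\ell_1$-norm at most $M$. So does the output of each network, as $(x,z)$ ranges over $\mathcal X\times\mathcal Z$. We assume $M\ge1$ and write $d=d_x+d_\epsilon+d_z+d_\nu$.

An observation $s=(y,z,A)$ records that customer $z$ chose $y$ from an assortment $A$ of size $\kappa\ge2$. Its likelihoods under a utility $u$ and under $N$ are
$$q_u(s)=\frac{e^{u(y,z)}}{\sum_{x\in A}e^{u(x,z)}},\qquad \pi_N(s)=\frac1{K^2}\sum_{k_1,k_2}q_{u_{k_1k_2}}(s).$$
For a tremble $\gamma\in[0,1]$, let $\pi_{N,\gamma}=(1-\gamma)\pi_N+\gamma/\kappa$. This is again a mixture of logits, and hence a random utility model. All these likelihoods lie between $p_{\min}=e^{-2M}/\kappa$ and $p_{\max}=\min\{1,e^{2M}/\kappa\}$. We set
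$$\bar\kappa=\kappa p_{\max}=\min\{\kappa,e^{2M}\},\qquad V=\frac{p_{\max}}{p_{\min}}=\min\{\kappa e^{2M},e^{4M}\}.$$

### 2.2. Estimation framework

The sample $S$ consists of $T$ independent observations from a distribution $\mathcal D$. We write $\mathbb E_S$ and $\mathbb E_{\mathcal D}$ for empirical and population averages. The two losses and the *generalization error* are
$$L_S(\pi)=-\mathbb E_S\log\pi,\qquad L_{\mathcal D}(\pi)=-\mathbb E_{\mathcal D}\log\pi,\qquad G_S(\pi)=L_{\mathcal D}(\pi)-L_S(\pi).$$
Let $\hat N$ be any minimizer of $L_S(\pi_N)$, and let $\hat\pi=\pi_{\hat N}$. We call $\mathcal D$ *well-specified* if choices given $(z,A)$ follow a RUMnet $\pi^*$ in the class.

Aouad and Désir bound $G_S(\hat\pi)$, with probability $1-\delta$, by a constant times
$$(2M)^{2\ell}\sqrt{\frac{\kappa^3e^{4M}\log d}{T}}+(M+\log\kappa)\sqrt{\frac{\log(4/\delta)}T}.\tag{1}$$
Their statement displays $(2M)^\ell$, because their proof treats the utility as one network of depth $\ell$. The utility composes two such networks, so the exponent must be read as the total depth $2\ell$. Section 4 shows that the bound fails for the class above if the exponent is $\ell$.

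## 3. Learning Error Guarantees

Throughout, $c$ denotes a positive absolute constant whose value may change between occurrences. Let $P$ be the number of weights in the fully connected architecture with $K=1$. Define
$$B=M+\log\kappa,\qquad C=\min\Big\{M^{2\ell}\sqrt{\ell+\log(2d)},\ M\sqrt{P\ell\log(eM)}\Big\},$$
$$\Delta(h)=MBC\sqrt{\frac hT}+M\sqrt{\frac{\log(2/\delta)}T}.$$

### 3.1. A data-dependent bound

Let $H_S(\pi)=\mathbb E_S[p_{\max}/\pi]$. This quantity lies in $[1,V]$ and can be computed from the training data.

**Proposition 1.** *For every $\mathcal D$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all RUMnets $N$ and all $\gamma\in[0,1]$ satisfy*
$$G_S(\pi_{N,\gamma})\le c\,\Delta\big(\min\{K,H_S(\pi_{N,\gamma})\}\big).$$
*In particular, $G_S(\hat\pi)\le c\,\Delta(\min\{K,\kappa e^{2M},e^{4M}\})$.*

The proof appears in Appendix A.3. The last inequality concerns the same estimator as (1). For every $K$, $T$ and $d\ge2$, its leading term is smaller by a factor of at least $c\,\kappa e^M4^\ell/(MB\sqrt\ell)$. The bound also involves $K$ rather than the number $K^2$ of mixture components. This is consistent with the gain from weight sharing that Aouad and Désir observe in simulations.

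### 3.2. Removing the exponential term

Given any RUMnet $N$, let $\pi_N^+$ minimize $L_S(\pi_{N,\gamma})$ over $\gamma\in[0,1]$. This is a one-dimensional convex problem, and solving it cannot increase the training loss.

**Proposition 2.** *Let $\Delta^*=\Delta(\min\{K,\kappa,e^{2M}\})$. Each of the following holds with probability at least $1-\delta$.*

*(a) For arbitrary $\mathcal D$, we have $G_S(\pi_N^+)\le c\Delta^*$ for all $N$, and*
$$L_{\mathcal D}(\pi^+_{\hat N})\le\min_NL_{\mathcal D}(\pi_N)+c\Delta^*.$$

*(b) If $\mathcal D$ is well-specified, then $G_S(\hat\pi)$ and $L_{\mathcal D}(\hat\pi)-L_{\mathcal D}(\pi^*)$ are both at most $cM\Delta^*$.*

The proof appears in Appendix A.4. The first inequality in (a) applies to the output of any training procedure, including one stopped early. By the second term in the definition of $C$, error $\varepsilon$ is reached in (a) once
$$T\ge c\,\varepsilon^{-2}\big(\kappa P\ell M^4B^2\log(eM)+M^2\log(2/\delta)\big).$$
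This sample size is free of $K$ and polynomial in every other parameter.

## 4. Sharpness of the Guarantees

In this section, $\mathcal X$ and $\mathcal Z$ are full cubes.

**Proposition 3.** *Let $\ell\ge2$, $w\ge4$, $M\ge4$, $\kappa\ge2$ and $K\ge1$.*

*(a) If $T\ge M^{4\ell}\min\{K,V\}$, there are dimensions with $d\le T$ and a distribution $\mathcal D$ such that*
$$\mathbb E\sup_NG_S(\pi_N)\ge cM^{2\ell}\sqrt{\min\{K,V\}/T}.$$

*(b) If $T\ge M^{4\ell}\min\{K,\bar\kappa\}$, there are dimensions with $d\le T$ for which the following holds. For every estimator $\tilde\pi$, whether or not it returns a RUMnet, some well-specified $\mathcal D$ satisfies*
$$\mathbb E L_{\mathcal D}(\tilde\pi)-L_{\mathcal D}(\pi^*)\ge cM^{2\ell}\sqrt{\min\{K,\bar\kappa\}/T}.$$

Thus, in the worst case, Propositions 1 and 2(a) are sharp within a factor of order $MB\sqrt{\ell+\log(2d)}$. Proposition 2(b) loses one more factor $M$.

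Since $\mathbb EL_S(\hat\pi)\le L_{\mathcal D}(\pi^*)$, part (b) also bounds $\mathbb EG_S(\hat\pi)$ from below. Take $M=4$, $\kappa=2$, $K=1$ and $T=4^{4\ell}$. Then $\mathbb EG_S(\hat\pi)\ge c$ for every $\ell\ge2$. If (1) held with $(2M)^\ell$, the choice $\delta=1/T$ and the bound $G_S\le4M$ would force this expectation to zero. This justifies our reading of the exponent.

Part (a) leaves open whether the maximum likelihood estimator itself escapes the factor $V$. In general, it does not.

**Proposition 4.** *Let $\ell\ge2$, $w\ge4$, $M\ge12$ and $\kappa\ge2$. There are dimensions with $d_\epsilon=0$ and $\log d\le c(M+\ell\log M)$, and a distribution $\mathcal D$, such that whenever $T\le K$,*
$$\mathbb EG_S(\hat\pi)\ge\frac1{16M}\log\frac V{90T}.$$

An expected error below $1/(16M)$ therefore requires $T>\min\{K,V/250\}$. For $\ell=\kappa=2$ and $K\ge e^M$, the expected error is at least $1/32$ for all $T\le e^M$. On the same instance, Proposition 2(a) needs only polynomially many observations in $M$. Both lower bounds are proved in Appendix B.

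## 5. Conclusion

With a fitted tremble, latent heterogeneity multiplies the worst-case data requirement of a neural choice model by roughly $\min\{K,\kappa,e^{2M}\}$, and no estimator does better. Without a tremble, misspecification can make the generalization error exponentially harder to control.

Two questions remain open. We have not determined the exact polynomial factors in $M$, $\ell$, $\log\kappa$ and $\log d$. In addition, Proposition 4 uses the absence of biases and of unobserved product attributes, and we do not know whether it extends to architectures that have them.

## Appendix A. Proofs of Section 3

Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. A class $\mathcal F$ of functions $\Omega\to[-M,M]$ *has constant* $\Gamma\ge1$ if
$$\mathbb E\sup_{f\in\mathcal F}\sum_i\sigma_ib_if(\omega_i)\le\Gamma\|b\|_2$$
for all finite sequences of points $\omega_i\in\Omega$ and weights $b_i\ge0$. Besides Dudley's entropy integral and the Chernoff–Hoeffding bounds, we use two standard facts.

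- *Bounded differences* (McDiarmid 1989). If changing the $t$-th of several independent variables changes $X$ by at most $c_t$, then $\mathbb Ee^{\theta(X-\mathbb EX)}\le\exp(\theta^2\sum_tc_t^2/8)$.
- *Contraction* (Ledoux and Talagrand 1991, Eq. (4.20)). If $\Phi$ is convex and increasing, and $\varphi$ is 1-Lipschitz with $\varphi(0)=0$, then $\mathbb E\Phi(\sup_a\sum_i\sigma_i\varphi(a_i))\le\mathbb E\Phi(\sup_a\sum_i\sigma_ia_i)$ over any bounded set of vectors $a$.

### A.1. Preliminary results

Let $\mathcal U_K$ be the class of maps $(k_1,k_2,x,z)\mapsto u_{k_1k_2}(x,z)$ defined by RUMnets.

**Lemma 1.** *The class $\mathcal U_K$ has constant $cC\sqrt K$.*

*Proof.* For the first term of $C$, we use the peeling argument of Golowich et al. (2018) and drop the output constraints. Let $Y_j$ be the supremum of $|\sum_i\sigma_ib_ig(\omega_i)|$ over functions $g$ computable by a unit in layer $j$ of $N_U$. Symmetry, contraction and Hölder's inequality give $\mathbb Ee^{\theta Y_j}\le2\,\mathbb Ee^{\theta MY_{j-1}}$ for $\theta>0$.

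Consider an input of $N_U$ that is an unobserved product attribute. Split the sum according to $k_1$, with corresponding weight vectors $b^{(k)}$. The suprema of the $K$ parts are independent. By the same peeling, the $k$-th has moment generating function at most $2^{\ell+1}d\exp(\theta^2M^{2\ell}\|b^{(k)}\|_2^2/2)$. Unobserved customer attributes are split according to $k_2$, and observed attributes contribute at most $2d\exp(\theta^2\|b\|_2^2/2)$. Hence
$$\mathbb Ee^{\theta Y_\ell}\le3\cdot2^\ell(2^{\ell+1}d)^K\exp(\theta^2M^{4\ell}\|b\|_2^2/2).$$
Jensen's inequality and optimization over $\theta$ give the first bound.

For the second term, cover each unit's weight ball in $\ell_1$-norm at radius $\eta M$, where $\eta\le1$. This yields at most $(3/\eta)^{KP}$ networks. By induction over the layers, the utilities change by at most $2\ell\eta M^{2\ell}$. Dudley's integral then gives the constant
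$$c\int_0^M\sqrt{KP\log(6\ell M^{2\ell}/r)}\,dr\le cM\sqrt{KP\ell\log(eM)}.\qquad\square$$

The next lemma combines the counting argument of Alon et al. (1997) with random extraction of coordinates, as in Mendelson and Vershynin (2003). Passing from Rademacher bounds to covers in this way follows Srebro et al. (2010).

**Lemma 2.** *Let $\mathcal F$ have constant $\Gamma$, let $Q$ be a finitely supported distribution on $\Omega$, and let $r\in(0,1]$ and $\alpha\in(0,1/2]$. There is $\mathcal F'\subseteq\mathcal F$ with*
$$\log|\mathcal F'|\le c\,\Gamma^2r^{-2}\log^2\big(M/(r\alpha)\big)$$
*such that every $f\in\mathcal F$ satisfies $Q(|f-f'|>r)\le\alpha$ for some $f'\in\mathcal F'$.*

*Proof.* It suffices to bound the size $F\ge2$ of a finite family in which $Q(|f-g|>r)>\alpha$ for all distinct $f,g$, because a maximal such family is a cover. Draw $n=\lceil16\alpha^{-1}\log F\rceil$ points from $Q$. A given pair differs by more than $r$ at fewer than $\alpha n/2$ of them with probability at most $e^{-\alpha n/8}\le F^{-2}$. We can therefore fix points $\omega_1,\dots,\omega_n$ for which this happens to no pair.

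Call the multiples of $r/2$ in $[-M,M]$ *levels*. Their number is $b\le5M/r$. A *pattern* is a set $I\subseteq[n]$ with a level $\tau_i$ for each $i\in I$. A family *shatters* the pattern if, for every choice of signs $s_i$, some member satisfies $s_i(f(\omega_i)-\tau_i)\ge r/4$ for all $i\in I$. In that case $|I|r/4\le\Gamma\sqrt{|I|}$, so $|I|\le D:=16\Gamma^2/r^2$.

Put $a=6b/\alpha$. We claim that a subfamily of size $F'\ge a^k$ shatters at least $2^k$ patterns. For $k=0$, use the empty pattern. For $k\ge1$, form at least $F'/3$ disjoint pairs. By averaging, some index $i$ and level $\tau$ separate at least $F'/a$ pairs, in the sense that one member is at least $\tau+r/4$ at $\omega_i$ and the other is at most $\tau-r/4$.

By induction, the upper members shatter at least $2^{k-1}$ patterns, and so do the lower members. A pattern shattered by both groups cannot involve $i$. Adding $(i,\tau)$ to it gives a pattern shattered by their union and by neither group. This proves the claim.

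Consequently, for every $\theta\in(0,1]$,
$$2^{\log F/\log a-1}\le\sum_{j\le D}\binom njb^j\le\theta^{-D}e^{\theta bn}.$$
Since $bn\le3a\log F$, the choice $\theta=1/(12a\log a)$ yields $\log F\le cD\log^2a$. $\square$

Given points $\omega_{tj}$ for $t\in[T]$ and $j\in[n]$, write $f_t=(f(\omega_{tj}))_{j\le n}$. The next lemma adapts the replacement argument of Maurer (2016).

**Lemma 3.** *Let $\mathcal F$ have constant $\Gamma$. Suppose that $|\phi_t(\mathbf u)-\phi_t(\mathbf u')|\le\sum_ja_{tj}|u_j-u_j'|$ with $a_{tj}\ge0$, and put $b_t=\sum_ja_{tj}$. Then $\mathbb E\sup_f\sum_t\sigma_t\phi_t(f_t)\le\Gamma\|b\|_2$.*

*Proof.* Discard the terms with $b_t=0$. Independently for each $t$, let $\omega_t$ equal $\omega_{tj}$ with probability $a_{tj}/b_t$. For every bounded function $h$ on $\mathcal F$,
$$\begin{aligned}
2\,\mathbb E_{\sigma_t}\sup_f[h(f)+\sigma_t\phi_t(f_t)]
&=\sup_{f,g}[h(f)+h(g)+\phi_t(f_t)-\phi_t(g_t)]\\
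&\le\mathbb E_{\omega_t}\sup_{f,g}\big[h(f)+h(g)+b_t|f(\omega_t)-g(\omega_t)|\big]\\
&=2\,\mathbb E_{\omega_t,\sigma_t}\sup_f[h(f)+\sigma_tb_tf(\omega_t)].
\end{aligned}$$
Replace the terms one at a time, and then condition on the points $\omega_t$. $\square$

### A.2. A relative deviation inequality

For $\mathbf v\in[-M,M]^n$, define the box $R(\mathbf v)=\{\mathbf u\in[-M,M]^n:\|\mathbf u-\mathbf v\|_\infty\le1/20\}$. Call a smooth function $\phi:[-M,M]^n\to[0,1]$ *stable* if, for every $\mathbf v$,
$$\sum_{j=1}^n\sup_{R(\mathbf v)}|\partial_j\phi|\le30\sqrt{\underline\phi(\mathbf v)},\qquad\text{where }\underline\phi(\mathbf v)=\inf_{R(\mathbf v)}\phi .$$

**Lemma 4.** *Let $\mathcal F$ have constant $\Gamma$, and let $\phi$ be stable with $n\ge2$. Suppose each observation $s$ determines points $\omega_1(s),\dots,\omega_n(s)$, and put $g_f(s)=\phi\big(f(\omega_1(s)),\dots,f(\omega_n(s))\big)$. For $\lambda\in(0,1]$,*
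$$\mathbb E\sup_f\big[\mathbb E_{\mathcal D}g_f-(1+\lambda)\mathbb E_Sg_f\big]\le c\Big(\frac\lambda n+\frac{\Gamma^2\log^2(nM)}{\lambda T}\Big).$$

*Proof.* Put $\Lambda=\Gamma\log(nM)$. We first bound an offset process in the sense of Liang et al. (2015). For every fixed sample, we show that
$$\mathbb E\sup_f\sum_t(\sigma_t-\lambda)\phi(f_t)\le c\,(\lambda T/n+\Lambda^2/\lambda).\tag{2}$$

*Step 1: Locating each $f_t$ in a box.* For $k\ge0$, apply Lemma 2 to the empirical distribution of the $nT$ points, with $r_k=2^{-k}/80$ and $\alpha=16^{-k}/n^2$. We obtain covers with $\log|\mathcal F_k|\le c4^k(k+1)^2\Lambda^2$. Each $f$ has an approximation $f^k\in\mathcal F_k$ such that $\|f_t-f^k_t\|_\infty\le r_k$ for all but $16^{-k}T/n$ indices $t$.

For $k\ge1$, let $E_k=\{t:\|f^k_t-f^{k-1}_t\|_\infty>r_k+r_{k-1}\}$. Then $|E_k|\le17\cdot16^{-k}T/n$. Define centers by $\mathbf v^0_t=f^0_t$, by $\mathbf v^k_t=f^k_t$ for $t\in E_k$, and by $\mathbf v^k_t=\mathbf v^{k-1}_t$ otherwise. We have
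$$\|\mathbf v^k_t-f^k_t\|_\infty\le\sum_{j\ge1}(r_j+r_{j-1})=3/80.$$
Hence $f_t\in R(\mathbf v^{k^*}_t)$ for all $t$, where $k^*$ is any integer with $16^{k^*}>T$.

Let $\phi^{\mathbf v}$ be $\phi$ composed with the coordinatewise projection onto $R(\mathbf v)$. Telescoping gives
$$\phi(f_t)=\phi^{\mathbf v^0_t}(f_t)+\sum_{k=1}^{k^*}\mathbf 1\{t\in E_k\}\big(\phi^{\mathbf v^k_t}-\phi^{\mathbf v^{k-1}_t}\big)(f_t).$$
Put $W=\sum_t\underline\phi(f^0_t)$, so that $W\le\sum_t\phi(f_t)+T/n$. It follows that
$$\sum_t(\sigma_t-\lambda)\phi(f_t)\le\frac{\lambda T}n+(X_0-\lambda W)+\sum_{k=1}^{k^*}X_k,\tag{3}$$
where
$$X_0=\sup_{g\in\mathcal F}\sum_t\sigma_t\phi^{\mathbf v^0_t}(g_t),\qquad X_k=\sup_{g\in\mathcal F}\sum_{t\in E_k}\sigma_t\big(\phi^{\mathbf v^k_t}-\phi^{\mathbf v^{k-1}_t}\big)(g_t).$$
The variable $X_k$ depends on $f$ only through $(f^0,\dots,f^k)$.

*Step 2: The leading term.* Fix $f^0$. By stability and Lemma 3,
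$$\mathbb EX_0\le30\Gamma\sqrt W\le\lambda W/2+450\Gamma^2/\lambda.$$
Stability also gives $\sup_{R(\mathbf v)}\phi\le4\sqrt{\underline\phi(\mathbf v)}$. By bounded differences, $\mathbb Ee^{\theta(X_0-\mathbb EX_0)}\le e^{8\theta^2W}$. Taking $\theta=\lambda/16$ and summing the exponential moments over $f^0$, we obtain
$$\mathbb E\max_{f^0}(X_0-\lambda W)\le(450\Gamma^2+16\log|\mathcal F_0|)/\lambda\le c\Lambda^2/\lambda.$$

*Step 3: The corrections.* Fix a chain $(f^0,\dots,f^k)$ arising from some $f$. Lemma 3 gives $\mathbb EX_k\le60\Gamma\sqrt{|E_k|}$, and $X_k-\mathbb EX_k$ is sub-Gaussian with variance proxy $|E_k|$. There are at most $\exp(c4^k(k+1)^2\Lambda^2)$ chains, so
$$\mathbb E\max X_k\le c(k+1)2^{-k}\Lambda\sqrt{T/n}.$$
The sum over $k$ is at most $c\Lambda\sqrt{T/n}\le c(\lambda T/n+\Lambda^2/\lambda)$. Together with (3), this proves (2).

*Step 4: Symmetrization.* Put $\lambda'=\lambda/4$. Introducing an independent sample and swapping paired observations at random gives
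$$\mathbb E\sup_f\big[(1-\lambda')\mathbb E_{\mathcal D}g_f-(1+\lambda')\mathbb E_Sg_f\big]\le\frac2T\,\mathbb E\sup_f\sum_t(\sigma_t-\lambda')g_f(s_t).$$
Apply (2), divide by $1-\lambda'$, and use $(1+\lambda')/(1-\lambda')\le1+\lambda$. $\square$

### A.3. Proof of Proposition 1

List the chosen product first in each assortment, and let $q_j(\mathbf u)$ be the $j$-th softmax probability of $\mathbf u\in[-M,M]^\kappa$. We have $|\partial_j\log q_1|\le\mathbf 1\{j=1\}+q_j$. On a box, each $q_j$ stays within a factor $\vartheta=e^{1/10}$ of its value at the center.

Let $\mathcal P$ be the set of all finite mixtures of the likelihoods $q_u$ with $u\in\mathcal U_1$. It contains every $\pi_{N,\gamma}$, because $0\in\mathcal U_1$.

**Lemma 5.** *For every integer $J\ge1$, with probability at least $1-\delta$, all $\pi\in\mathcal P$ satisfy*
$$G_S(\pi)\le11M\,\mathbb E_S\min\Big\{1,\frac{2p_{\max}}{J\pi}\Big\}+cM\Big(\frac1J+\frac{JB^2C^2}T+\sqrt{\frac{\log(1/\delta)}T}\Big).$$

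*Proof.* *Step 1: Expanding the loss.* Put $a=\pi/(2p_{\max})\in[1/(2V),1/2]$ and $g_m=(1-a)^m$. Then $-\log a=\sum_{m\ge1}g_m/m$. If $u_1,\dots,u_m$ are independent draws from the mixing distribution of $\pi$, then
$$g_m(s)=\mathbb E_{u_1,\dots,u_m}\prod_{i=1}^m\Big(1-\frac{q_{u_i}(s)}{2p_{\max}}\Big).\tag{4}$$
A linear functional of $g_m$ is therefore at most its supremum over these $m$-fold products.

*Step 2: The products are stable.* On $[-M,M]^{m\kappa}$, define
$$a_i=\frac{q_1(\mathbf u_i)}{2p_{\max}},\qquad\phi=e^{m/(16V)}\prod_{i=1}^m(1-a_i).$$
Since $a_i\ge1/(2V)$, we have $\phi\le1$. Fix a box, and let $\Sigma\ge m/(2V)$ be the value of $\sum_ia_i$ at its center. Because $4^{-t}\le1-t\le e^{-t}$ on $[0,1/2]$, the product $\prod_i(1-a_i)$ lies between $4^{-\vartheta\Sigma}$ and $e^{-\Sigma/\vartheta}$ on the box. Also, $|\partial_{ij}\phi|\le2\phi\,a_i(\mathbf 1\{j=1\}+q_j(\mathbf u_i))$. Since $1/\vartheta-\vartheta\log2>1/8$,
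$$\frac{\sum_{i,j}\sup|\partial_{ij}\phi|}{\sqrt{\inf\phi}}\le e^{m/(32V)}\,2\vartheta(1+\vartheta)\,\Sigma e^{-\Sigma/8}\le5\Sigma e^{-\Sigma/16}\le30.$$

*Step 3: Bounding each term.* View a tuple $(u_1,\dots,u_m)$ as one function on $[m]\times\mathcal X\times\mathcal Z$. Splitting sums according to the first coordinate, Lemma 1 and the Cauchy–Schwarz inequality show that these functions have constant $cC\sqrt m$. For $m\le J$, let
$$Z_m=\sup_{\pi\in\mathcal P}\big[\mathbb E_{\mathcal D}g_m-(1+m/J)\mathbb E_Sg_m\big].$$
By (4) and Lemma 4 with $\lambda=m/J$,
$$\mathbb EZ_m\le ce^{-m/(16V)}\Big(\frac1J+\frac{JC^2\log^2(m\kappa M)}T\Big)\le ce^{-m/(32V)}\Big(\frac1J+\frac{JB^2C^2}T\Big).\tag{5}$$
The last inequality uses $\log(m\kappa M)\le5B+m/V$.

*Step 4: Summing the series.* The tail satisfies $\sum_{m>J}g_m/m\le g_J\log(1/a)\le5Mg_J$. Hence
$$G_S(\pi)\le\sum_{m\le J}\Big(\frac{Z_m}m+\frac{\mathbb E_Sg_m}J\Big)+5M(Z_J+2\,\mathbb E_Sg_J).$$
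Moreover, $g_J\le J^{-1}\sum_{m\le J}g_m\le\min\{1,1/(Ja)\}$. Therefore
$$\sup_{\pi\in\mathcal P}\Big[G_S(\pi)-11M\,\mathbb E_S\min\Big\{1,\frac1{Ja}\Big\}\Big]\le\sum_{m\le J}\frac{Z_m}m+5MZ_J.$$
Since $\sum_{m\ge1}e^{-m/(32V)}/m\le\log(64V)\le cM$, inequality (5) bounds the expectation by $cM(1/J+JB^2C^2/T)$. Changing one observation changes the left side by at most $15M/T$. Bounded differences completes the proof. $\square$

We now prove the two parts of Proposition 1. Since $G_S\le4M$, we may assume $T\ge B^2C^2$.

*The bound in terms of $H_S$.* For $h\ge1$, apply Lemma 5 with $J_h=\lceil\sqrt{hT}/(BC)\rceil$. It gives $G_S(\pi)\le c\Delta(h)$ for all $\pi\in\mathcal P$ with $H_S(\pi)\le h$. Take a union bound over the at most $8M$ values $h=2^i$ with $0\le i\le\lceil\log_2V\rceil$. The additional term $cM\sqrt{\log(16M)/T}$ is absorbed in $c\Delta(1)$. Thus $G_S(\pi)\le c\Delta(H_S(\pi))$ for all $\pi\in\mathcal P$, with probability at least $1-\delta/2$.

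*The bound in terms of $K$.* We need this bound only when $K\le V$. Parametrize the tremble as
$$\gamma(\xi)=\frac12+\frac{\tanh\xi}{2\tanh M},\qquad\xi\in[-M,M].$$
Extend the functions in $\mathcal U_K$ to one extra point, at which they take an arbitrary value $\xi$. Since $C\ge M$, the extended class has constant $cC\sqrt K$. The likelihood $\pi=\pi_{N,\gamma}$ is a function of $n=K^2\kappa+1$ values, namely $\xi$ and the utility vectors $\mathbf u_k$ for $k\in[K]^2$.

For the utility coordinates,
$$|\partial_{kj}\log\pi|\le\frac{q_1(\mathbf u_k)}{\sum_{k'}q_1(\mathbf u_{k'})}\big(\mathbf 1\{j=1\}+q_j(\mathbf u_k)\big).$$
The suprema of these derivatives over a box sum to at most $\vartheta^2(1+\vartheta)\le3$.

For the last coordinate, put $\gamma_0=\min\{\gamma,1-\gamma\}$ and $r=\kappa\pi_N\in[e^{-2M},e^{2M}]$. Then
$$|\partial_\gamma\log\pi|=\frac{|1-r|}{(1-\gamma)r+\gamma}\le\frac1{\max\{e^{-2M},\gamma_0\}},\qquad\gamma'(\xi)\le\frac{1-|\tanh\xi|}{\tanh M}=\frac2{e^{2M}-1}+2\gamma_0.$$
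Hence $|\partial_\xi\log\pi|\le6$. The function $\phi=1-\log(\pi/p_{\min})/(8M)$ takes values in $[1/2,1]$ and is therefore stable.

Because $K\le V$, we have $\log(nM)\le cB$. Apply Lemma 4 with $\lambda=BC\sqrt{K/T}$; the desired bound is trivial if this exceeds 1. Since $\phi\le1$, we obtain
$$\mathbb E\sup_{N,\gamma}G_S(\pi_{N,\gamma})\le cMBC\sqrt{K/T}.$$
Bounded differences, with increments $4M/T$, gives the bound $c\Delta(K)$ with probability at least $1-\delta/2$. $\square$

### A.4. Proof of Proposition 2

*Part (a).* By optimality, the map $t\mapsto L_S((1-t)\pi_N^+ +t/\kappa)$ has a nonnegative derivative at $t=0$. This derivative is $1-\mathbb E_S[1/(\kappa\pi_N^+)]$. Hence $H_S(\pi_N^+)\le\bar\kappa$, and Proposition 1 gives the first claim. If $N^\circ$ minimizes $L_{\mathcal D}(\pi_N)$, then $L_S(\pi^+_{\hat N})\le L_S(\pi_{N^\circ})$. Hoeffding's inequality for the fixed model $\pi_{N^\circ}$ gives the second claim.

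*Part (b).* If $K\le\bar\kappa$, use Proposition 1 and Hoeffding's inequality in the same way. Otherwise, we use the midpoint device for likelihood estimators (van de Geer 2000). As before, assume $T\ge B^2C^2$.

Apply Lemma 5 with $J=J_{\bar\kappa}$ to $\bar\pi=(\hat\pi+\pi^*)/2\in\mathcal P$. The empirical average in that lemma is at most $\mathbb E_S\min\{1,4p_{\max}/(J\pi^*)\}$. Its mean is at most $4\bar\kappa/J$, because $\mathbb E_{\mathcal D}[1/\pi^*]=\kappa$. By Hoeffding's inequality and a union bound, $G_S(\bar\pi)\le c\Delta^*$ and $|G_S(\pi^*)|\le c\Delta^*$ with probability at least $1-\delta$. Convexity of the loss then gives
$$0\le L_{\mathcal D}(\bar\pi)-L_{\mathcal D}(\pi^*)\le\tfrac12\big(L_S(\hat\pi)-L_S(\pi^*)\big)+c\Delta^*.$$
Since $L_S(\hat\pi)\le L_S(\pi^*)$, both $L_{\mathcal D}(\bar\pi)-L_{\mathcal D}(\pi^*)$ and $L_S(\pi^*)-L_S(\hat\pi)$ are at most $c\Delta^*$.

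Let $\psi(r)=r-1-\log r$, so that $L_{\mathcal D}(\pi)-L_{\mathcal D}(\pi^*)=\mathbb E_{\mathcal D}\psi(\pi/\pi^*)$. The identity
$$\psi(r)=(r-1)^2\int_0^1\frac{1-t}{(1+t(r-1))^2}\,dt$$
shows that $\psi(r)\le9\psi(\frac{1+r}2)$ for $r\ge1/2$. For $e^{-4M}\le r\le1/2$, we have $\psi(r)\le4M$ and $\psi(\frac{1+r}2)\ge1/32$. Hence the excess loss of $\hat\pi$ is at most $128M$ times that of $\bar\pi$. Finally,
$$G_S(\hat\pi)=[L_{\mathcal D}(\hat\pi)-L_{\mathcal D}(\pi^*)]+G_S(\pi^*)+[L_S(\pi^*)-L_S(\hat\pi)]\le cM\Delta^*.\qquad\square$$

## Appendix B. Proofs of Section 4

### B.1. A preliminary result

Put $W=M^{2\ell}/16$. Divide the $K$ product samples as evenly as possible into $m\le K$ *types*. Type $a$ then has mixture weight $\mu_a\in[1/(2m),2/m]$. Let $n$ be a power of two. Consider a finite list of products, each with base utilities $\theta_1(x),\dots,\theta_m(x)\in[-M,M]$ and at most one *tag* $(a,i,\tau)\in[m]\times[n]\times\{\pm1\}$.

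**Lemma 6.** *Suppose $\ell\ge2$, $w\ge4$, $M\ge4$ and $0<\rho\sqrt n\le W/2$. The products can be given distinct attributes, with $d=m+mn+3$, so that the following holds. For every $\xi\in\{\pm1\}^{m\times n}$, there is a RUMnet $\pi_\xi$ in which type $a$ assigns utility $\theta_a(x)+\rho\tau\xi_{ai}$ to products tagged $(a,i,\tau)$ and $\theta_a(x)$ to all others, provided these values lie in $[-M,M]$.*

*Proof.* We use the standard shattering of the rows $h_1,\dots,h_n\in\{\pm1\}^n$ of a Hadamard matrix. Give each product the following attributes:

- a coordinate $x_0=1$ and a coordinate holding a distinct label;
- the $m$ coordinates $\theta_a(x)/M$;
- $m$ blocks of length $n$, all zero except that block $a$ equals $\tau h_i$ if the tag is $(a,i,\tau)$.

Let $\beta_a$ have coefficient $M$ on the coordinate $\theta_a/M$ and coefficients $(\rho/n)\sum_i\xi_{ai}h_i$ on block $a$. Then $\langle\beta_a,x\rangle$ is the required utility, and $\|\beta_a\|_1\le M+\rho\sqrt n\le W$.

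Now let $v$ be a linear form of $\ell_1$-norm at most $\sqrt W=M^\ell/4$. The function $\frac12(|v+Mx_0|-|v-Mx_0|)$ is bounded by $M$ whenever $|x_0|\le1$. It equals $v$ when $x_0=1$ and $|v|\le M$. To compute it, use the four first-layer units $2M^{1-\ell}(\pm v\pm Mx_0)_+$, whose weight norms are at most $M/2+2\le M$. Multiply each by $M$ in every later hidden layer, and use output weights $\pm M/4$.

Take $d_\epsilon=1$ and $d_z=d_\nu=0$. Use this network with $v=\langle\beta_a,x\rangle/\sqrt W$ for each $N_{\epsilon_k}$ of type $a$, and with $v=\sqrt W\epsilon$ for $N_U$. $\square$

### B.2. Proof of Proposition 3

*Part (a).* Let $m=\lfloor\min\{K,V\}\rfloor$ and $\rho=1/4$. Let $n$ be the largest power of two not exceeding $4W^2$. Then $mn\le T/64$ and $d\le T$.

The distribution $\mathcal D$ is uniform over $mn$ assortments $A_{ai}$, and the first product is always chosen. In $A_{ai}$, only the first product is tagged, with tag $(a,i,1)$. Type $a$ has base utility $\log\bar\kappa-M-1/4$ for this product and $-M$ for the others. Every other type has base utility $-M$ for this product and $M$ for the others.

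For type $a$, the odds of choosing the first product are $o=\bar\kappa/(\kappa-1)\in[p_{\max},2]$ when $\xi_{ai}=1$, and $e^{-1/2}o$ otherwise. The other types choose it with probability at most $2p_{\min}\le4\mu_ap_{\max}$. The two possible likelihoods $\pi_a^\pm$ therefore satisfy
$$\pi_a^+\le5\mu_ap_{\max},\qquad\pi_a^+-\pi_a^-\ge(1-e^{-1/2})\mu_ap_{\max}/9.$$
Hence $\log(\pi_a^+/\pi_a^-)\ge c$.

Let $D_{ai}$ be the empirical frequency of $A_{ai}$ minus $1/(mn)$. Then $G_S(\pi_\xi)=\sum_{a,i}D_{ai}\log\pi_a^{\xi_{ai}}$. Choosing $\xi_{ai}$ to be the sign of $D_{ai}$, and using $\mathbb ED_{ai}=0$, gives
$$\mathbb E\max_\xi G_S(\pi_\xi)\ge c\sum_{a,i}\mathbb E|D_{ai}|.$$
The centered binomial $TD_{ai}$ has variance $v\ge T/(2mn)\ge1$ and fourth moment at most $4v^2$. Hölder's inequality gives $\mathbb E|TD_{ai}|\ge\sqrt v/2$. The sum is thus at least $c\sqrt{mn/T}\ge cW\sqrt{m/T}$. $\square$

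*Part (b).* Let $m=\lfloor\min\{K,\bar\kappa/2\}\rfloor$ and $b=\lfloor\kappa/(2m)\rfloor$. Let $n$ be the largest power of two not exceeding $W\sqrt{T/m}$, and put $\rho^2=mn/(32T)$. Then $\rho\le1$, $\rho\sqrt n\le W/2$, $d\le T$, and
$$\rho^2\ge\frac W{64}\sqrt{\frac mT}.\tag{6}$$

*Step 1: Construction.* The assortment is uniform over $A_1,\dots,A_n$, and choices follow $\pi_\xi$. For each $a$ and $\tau$, the assortment $A_i$ contains $b$ products tagged $(a,i,\tau)$. Its remaining products are untagged. The $2b$ products with first index $a$ form *group $a$*. Type $a$ has base utility $M-1$ on group $a$ and $-M$ elsewhere.

All types have the same softmax denominator,
$$Z=2be^{M-1}\cosh\rho+(\kappa-2b)e^{-M}.$$
Since $\kappa\le4mb\le2be^{2M}$, its second term is at most $2be^M$. A product tagged $(a,i,\tau)$ is chosen with probability
$$\mu_ae^{M-1}\big(e^{\rho\tau\xi_{ai}}+\zeta_a\big)/Z,\qquad\zeta_a=\frac{(1-\mu_a)e^{1-2M}}{\mu_a}\in[0,e].$$
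Thus group $a$ is chosen with a probability $g_a\in[\mu_a/4,4\mu_a]$ that does not depend on $\xi$. Given that the choice falls in this group, $\tau$ has mean $\eta_a\xi_{ai}$, where
$$\eta_a=\frac{\sinh\rho}{\cosh\rho+\zeta_a}\in[\rho/5,\tanh\rho].$$

*Step 2: Assouad's method* (see Tsybakov 2009). Two sample distributions that differ only in $\xi_{ai}$ have Kullback–Leibler divergence
$$\frac{Tg_a}n\,\eta_a\log\frac{1+\eta_a}{1-\eta_a}\le\frac{16T\rho^2}{mn}=\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

The excess loss of $\tilde\pi$ is at least $n^{-1}\sum_i\sum_{y\in A_i}(\sqrt{\pi_\xi}-\sqrt{\tilde\pi})^2$. On group $a$ of $A_i$, the vector $\sqrt{\pi_\xi}$ depends only on $\xi_{ai}$. Its two values are at squared distance $g_a(2-2\sqrt{1-\eta_a^2})\ge g_a\eta_a^2$. The squared distances from any vector to these two values therefore sum to at least $g_a\eta_a^2/2$.

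For uniformly random $\xi$, the total variation bound shows that this block contributes at least $g_a\eta_a^2/(8n)$ in expectation. Summing over the blocks gives at least $\rho^2/800$. The result follows from (6). $\square$

### B.3. Proof of Proposition 4

Take $d_x=d_\nu=1$, $d_\epsilon=0$ and $d_z=n=\lceil2M^{2\ell}V\rceil$. Let $A=\{-1,x_2,\dots,x_\kappa\}$, with distinct $x_j\in[1-1/M,1]$, and put $\alpha=1/(16M)$. There are two kinds of observations.

- With probability $1-\alpha$, the observation is *regular*: $z=0$, the assortment is $-A/M$, and the choice is $1/M$.
- With probability $\alpha$, it is an *outlier*: $z$ is a uniformly random basis vector $e_i$, the assortment is $A$, and the choice is $-1$.

*Step 1: Models that ignore $z$.* At $z=0$, all unobserved attributes vanish. By positive homogeneity, all samples of a given RUMnet then share one utility $\beta_+(x)_+-\beta_-(-x)_+$, with $|\beta_\pm|\le M$. The losses of this utility on the two kinds of observations are
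$$R(\beta)=\log\Big(1+\sum_je^{-(\beta_++\beta_-x_j)/M}\Big),\qquad O(\beta)=\log\Big(1+\sum_je^{\beta_-+\beta_+x_j}\Big).$$
On $[-M,M]^2$, both partial derivatives of $R$ are at most $-\frac{11}{12M(1+e^2)}\le-\frac1{10M}$. Those of $O$ are at most 1. Hence $(1-\alpha)R+\alpha O$ is minimized at $(M,M)$. Call the minimum $F^*$.

*Step 2: The population loss of every RUMnet.* For a unit $v$, let
$$D(v)=\sum_i\max_x|v(x,e_i)-v(x,0)|.$$
This is at most 1 for each input, and its largest value grows by a factor of at most $M$ per layer. Thus every utility has $D\le M^{2\ell}$.

On $[-M,M]^\kappa$, a softmax probability is $2p_{\max}$-Lipschitz in the supremum norm. The average likelihood of an outlier is therefore at most
$$e^{-O(\beta)}+2p_{\max}M^{2\ell}/n\le e^{-O(\beta)}+p_{\min}\le2e^{-O(\beta)}.$$
By Jensen's inequality, every RUMnet satisfies $L_{\mathcal D}(\pi_N)\ge F^*-\alpha\log2$.

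*Step 3: Fitting the observed outliers.* Let
$$N_U(x,z,\nu)=M\big(2(x-\nu)_+-2(-x-\nu)_+-(x)_++(-x)_+\big).$$
This network uses four first-layer units with weights $\pm M/2$, identity connections in later hidden layers, and output weights of total magnitude $12\le M$. It is bounded by $M$ for $\nu\ge0$. It equals $Mx$ at $\nu=0$ and $-Mx$ at $\nu=1$.

For each outlier in $S$, with customer $e_i$, let $\lfloor K/T\rfloor$ of the customer networks compute $(z_i)_+$. Set the remaining customer networks to zero. Regular observations then have loss $R(M,M)$. Each observed outlier has likelihood at least
$$\frac1{2T}\cdot\frac1{1+(\kappa-1)e^{1-2M}}\ge\frac{p_{\max}}{8T}\ge\frac V{16eT}\,e^{-O(M,M)},$$
where we used $e^{-O(M,M)}\le2e\,p_{\min}$. Since $\hat\pi$ minimizes the training loss, $\mathbb EL_S(\hat\pi)\le F^*-\alpha\log(V/(16eT))$. Together with Step 2,
$$\mathbb EG_S(\hat\pi)\ge\alpha\log\frac V{32eT}\ge\frac1{16M}\log\frac V{90T}.\qquad\square$$
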